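\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=2.6cm]{geometry}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\oG}{\overline{\Gamma}}
\newcommand{\uG}{\underline{\Gamma}}
\newcommand{\hd}[1]{\medskip\noindent{\bf #1}}
\newcommand{\step}[1]{\smallskip\noindent{\it #1}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{\LARGE\bf The critical risk factor for stability of long run functionals
with respect to stationary Markov controls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider long run risk sensitive functionals with bounded rewards along a convergent
sequence of Markov controls on a Polish space. Stettner proved their stability under uniform
ergodicity and uniform equivalence of transition probabilities. We assume only that the
transition probabilities converge in variation at each state and that the limit process is
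irreducible with an invariant probability measure $\pi$. For functionals defined by an upper
limit in time we find the exact upper limit along the controls. This leads to a critical risk
factor $\kappa$, the exponential cost of staying in sets of small measure $\pi$. As long as
$|\alpha|$ does not exceed the corresponding constant of the limit control alone, the worst
asymptotic error of the certainty equivalent, over rewards of span at most one, equals
$(1-\kappa/|\alpha|)^+$. Stettner's assumptions make both constants infinite. We also show that
vanishing risk asymptotics holds uniformly over such rewards if and only if $\kappa>0$.
\end{abstract}

\section{INTRODUCTION}

Let $E$ be a Polish space with Borel $\sigma$-field ${\cal E}$, let $U$ be a compact metric space
of control parameters, and let $P^a(x,dy)$ be a Borel transition kernel. A Markov control is a
Borel mapping $v:E\to U$. It determines a Markov process $(X_i)$ with kernel
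$P^v(x,\cdot)=P^{v(x)}(x,\cdot)$, law $\PP^v_x$ and expectation $\EE^v_x$. We fix Markov controls
$u_n,u$ with $u_n\to u$ pointwise and write $P_n=P^{u_n}$, $P=P^u$. Our two assumptions are

\medskip\noindent
(TV) \ $d_n(y):=\sup_{B\in{\cal E}}|P_n(y,B)-P(y,B)|\to0$ for each $y\in E$;

\medskip\noindent
(IR) \ $P$ has an invariant probability measure $\pi$, and $\sum_{i\ge1}P^i(y,B)>0$ for all
$y\in E$ whenever $\pi(B)>0$.

\medskip\noindent
Nothing is assumed about the ergodic behaviour of the kernels $P_n$.

For a bounded Borel function $f$ put $\|f\|_{sp}=\sup f-\inf f$,
$S_kf=\sum_{i=0}^{k-1}f(X_i)$ and
\[
\uG^v_x(f)=\liminf_{k\to\infty}\frac1k\ln\EE^v_x\{e^{S_kf}\},\qquad
\oG^v_x(f)=\limsup_{k\to\infty}\frac1k\ln\EE^v_x\{e^{S_kf}\}.
\]
Let $c:E\times U\to\mathbb R$ be bounded, Borel and continuous in the control parameter, and let
$c^v(y)=c(y,v(y))$. For a risk factor $\alpha\ne0$ the functionals studied by Stettner \cite{St} are
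\[
I^\alpha_x(v)=\uG^v_x(\alpha c^v),\qquad
\lambda^{v,\alpha}_x(B)=\liminf_{k\to\infty}\frac1{\alpha k}\ln\EE^v_x\{e^{\alpha S_k1_B}\},\qquad
J_x(v)=\liminf_{k\to\infty}\frac1k\EE^v_x\{S_kc^v\}.
\]
Note that
\begin{equation}\label{lam}
\lambda^{v,\alpha}_x(B)=\frac{\uG^v_x(\alpha1_B)}{\alpha}\quad(\alpha>0),\qquad
\lambda^{v,\alpha}_x(B)=1-\frac{\oG^v_x(|\alpha|1_{B^c})}{|\alpha|}\quad(\alpha<0).
\end{equation}
Theorem 3 of \cite{St} states that $I^\alpha_x(u_n)\to I^\alpha_x(u)$ and
$\sup_B|\lambda^{u_n,\alpha}_x(B)-\lambda^{u,\alpha}_x(B)|\to0$ under (TV) and the following two
conditions:

\medskip\noindent
(UE) \ $P^a(y,B)-P^{a'}(y',B)\le\Delta<1$ for all $y,y',a,a',B$;

\medskip\noindent
(ME) \ there are $m\ge1$ and $K<\infty$ with $(P^v)^m(y,B)\le K(P^v)^m(y',B)$ for all $y,y',B$ and
all Markov controls $v$.

\medskip\noindent
Each of them implies (IR), and each excludes such basic models as queues and Gaussian
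autoregressions. We ask what happens without them.

\hd{Problem 1.} For a given reward, find the asymptotic value of the risk sensitive functional
under $u_n$, whether or not it agrees with the value under $u$.

\hd{Problem 2.} Find the risk factors for which there is stability for all rewards, and find the
size of the error for the other risk factors.

\hd{Problem 3.} Decide when the risk sensitive functionals under $u_n$ with $\alpha_n\to0$ converge
to the mean with respect to $\pi$, uniformly in the reward.

\medskip
The answers depend on trajectories which spend nearly all their time in a set of small
measure $\pi$. Let $\Omega_k(A,\delta)$ be the event that $X_i\notin A$ for at most $\delta k$ of
the indices $i=0,\dots,k-1$, and put
\[
T^v_x(f,A,\delta)=\limsup_{k\to\infty}\frac1k\ln\EE^v_x\{e^{S_kf};\,\Omega_k(A,\delta)\},
\]
with $\ln0=-\infty$. For a uniformly bounded sequence $(f_n)$ define
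\begin{equation}\label{tau}
\tau_x((f_n))=\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\pi(A)\le\delta}
T^{u_n}_x(f_n,A,\delta).
\end{equation}
The limit in $\delta$ is monotone. The {\it critical risk factor} is
\begin{equation}\label{kappa}
\kappa_x=-\lim_{\delta\downarrow0}\ \limsup_{n\to\infty}\ \sup_{\pi(A)\le\delta}\
\limsup_{k\to\infty}\frac1k\ln\PP^{u_n}_x\{\Omega_k(A,\delta)\}\in[0,\infty].
\end{equation}
It depends neither on the reward nor on $\alpha$. We write $\kappa^0_x$ for the same number
computed for the constant sequence $u_n=u$.

Theorem 1 solves Problem 1 for $\oG$. If $f_n\to f$ boundedly in measure $\pi$, then
\[
\limsup_{n\to\infty}\oG^{u_n}_x(f_n)=\max\{\Lambda(f),\tau_x((f_n))\},
\]
where $\Lambda(f)$ depends only on $P$ and $f$. Theorem 2 and Corollary 1 solve Problem 2 in the
range $|\alpha|\le\kappa^0_x$: the worst asymptotic error is $(1-\kappa_x/|\alpha|)^+$, so that
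stability holds exactly for $|\alpha|\le\kappa_x$. Outside this range the functional of the single
control $u$ is already discontinuous in the reward, for bounded convergence in measure. The
convergence statements hold for both $\uG$ and $\oG$, while the exact formulas concern $\oG$. By
(\ref{lam}) they apply to $\lambda^{v,\alpha}_x$ as it stands when $\alpha<0$, and for $\alpha>0$
when the limits in time exist. Theorem 3 shows that the answer to Problem 3 is $\kappa_x>0$.

In Section 4 we estimate the constants. Condition (ME) alone gives $\kappa_x=\kappa^0_x=\infty$,
so Theorem 3 of \cite{St} is a special case. Stable autoregressions with Gaussian noise also have
$\kappa_x=\kappa^0_x=\infty$. Condition (UE) alone gives the lower bound $\ln(1/\Delta)$, which is
attained. For a controlled queue we compute both constants explicitly.

The method of \cite{St} rests on bounded solutions of the multiplicative Poisson equation. It was
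extended to continuous time in \cite{St2} and to nonhomogeneous processes in \cite{St3}, again
under conditions of type (ME). Pitera and Stettner \cite[Theorem 4.1]{PS} showed that a bounded
solution exists for all Feller kernels with mixing constant $\Delta$ exactly when the span of the
reward, in our normalization, is less than $\ln(1/\Delta)$. Remark 2 of \cite{St} points out that
small risk can replace (ME). We therefore do not claim stability under (UE) in that open range as
new. Sufficient conditions for continuity of the principal eigenvalue of a controlled diffusion are
given in \cite[Theorem 4.3]{ABS}. Time uniform perturbation bounds for Feynman--Kac flows, in terms
of the largest one step error, are proved in \cite{DG}. For approximation of controls with the
average reward see \cite{SLY}.

Definition (\ref{tau}) is modelled on the entropy and pressure at infinity of a countable Markov
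shift \cite{ITV,RS,Ve}, which measure the failure of upper semicontinuity for a fixed shift. A
related idea is Wu's measure of noncompactness of a Markov kernel \cite{Wu}. Here the kernel varies,
the kernels $P_n$ may be reducible, and the state space is general, so there are no finite sets at
which trajectories can be cut. The main step of the paper, Proposition 2, is the construction of
suitable sets by a monotone iteration. No solution of the multiplicative Poisson equation is used.

\section{Risk sensitive control without (UE) and (ME)}

In Sections 2, 3 and 5 we assume (TV) and (IR) and fix $x\in E$. All sets and functions are Borel.
Variation distances such as $d_n$ are measurable because ${\cal E}$ is countably generated. Let
\[
d_{n,k}=\sum_{i=0}^{k-1}P^id_n,\qquad \mu_n=\sum_{j\ge0}2^{-j-1}P_n^j(x,\cdot).
\]
For fixed $k$, dominated convergence gives $d_{n,k}\to0$ pointwise and
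$\pi(d_{n,k})=k\pi(d_n)\to0$.

\hd{Lemma 1.} {\it For $F:E^{k+1}\to[0,1]$ and $y\in E$ we have
\begin{equation}\label{fh}
|\EE^{u_n}_yF(X_0,\dots,X_k)-\EE^u_yF(X_0,\dots,X_k)|\le d_{n,k}(y).
\end{equation}
Moreover, for each $\eta>0$ there is $\eta'>0$ such that, for all large $n$ and all $B$,
$\mu_n(B)\le\eta'$ implies $\pi(B)\le\eta$.}

\hd{Proof.} Consider the process which uses $P$ in the first $i$ steps and $P_n$ afterwards.
Passing from $i$ to $i+1$ changes the expectation of $F$ by at most $P^id_n(y)$. Summation gives
(\ref{fh}). Hence $\mu_n$ converges in variation to $\mu=\sum_j2^{-j-1}P^j(x,\cdot)$. By (IR) we
have $\pi\ll\mu$, so for some $\eta'>0$ the inequality $\mu(B)\le2\eta'$ implies
$\pi(B)\le\eta$. The second claim follows. \eop

Call a set $D$ a {\it core} if $\pi(D)>0$ and there are an integer $N\ge1$ and $b>0$ such that
\begin{equation}\label{core}
\sum_{i=1}^NP^i(y,B)\ge b\,\pi(B)\qquad\mbox{for }y\in D,\ B\subset D.
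\end{equation}

\hd{Lemma 2.} {\it There are cores $D_j$ with $\pi(D_j)\to1$.}

\hd{Proof.} An irreducible kernel on a countably generated space has an accessible small set
\cite[Theorem 5.2.2]{MT}. That is, there are a set $C$ reached with positive probability from every
state, an integer $m\ge1$ and a nonzero measure $\nu$ such that $P^m(y,\cdot)\ge\nu$ for $y\in C$.
Let $p_j$ be the sum over $1\le l\le j$ of the densities of the $\pi$-absolutely continuous parts
of $\nu P^l$. Then $\lim_jp_j>0$ $\pi$-a.e. Indeed, otherwise, after removing a $\pi$-null set
carrying the singular parts, we would get a set of positive measure $\pi$ which is null for all
$\nu P^l$, contrary to (IR). Therefore the sets
\[
D_j=\Big\{y:\ \sum_{i=1}^jP^i(y,C)\ge1/j,\ \ p_j(y)\ge1/j\Big\}
\]
satisfy $\pi(D_j)\to1$. For $y\in D_j$ and $B\subset D_j$ we have
$\sum_{i,l=1}^jP^{i+m+l}(y,B)\ge j^{-2}\pi(B)$. Each exponent occurs at most $j$ times, so
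(\ref{core}) holds with $N=2j+m$ and $b=j^{-3}$. We discard the finitely many $D_j$ of measure zero.
\eop

We fix such a sequence $(D_j)$ and define
\[
Z^v_k(f,D)=\int_D\EE^v_y\{e^{S_kf};X_k\in D\}\,\pi(dy),\qquad
\Lambda(f)=\sup_j\limsup_{k\to\infty}\frac1k\ln Z^u_k(f,D_j).
\]
The number $e^{-\Lambda(f)}$ is the classical convergence parameter of the kernel $e^fP$, see
\cite[Chapter 3]{Nu}, but we shall use only the definition above. We have
\begin{equation}\label{jensen}
\pi(f)\le\Lambda(f)\le\sup f.
\end{equation}
For the first inequality let $|f|\le r$ and $\eta=\pi(D_j^c)<1/2$. For the stationary process the
event $\{X_0\in D_j,X_k\in D_j\}$ has probability at least $1-2\eta$. Jensen's inequality,
conditionally on this event, gives $\ln Z^u_k(f,D_j)\ge\ln(1-2\eta)+k(\pi(f)-4r\eta)$. Divide by $k$
and let $k\to\infty$, then $j\to\infty$.

In the next two propositions $(f_n)$ is any uniformly bounded sequence, not necessarily convergent.
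We use the kernels $Q_n(y,dz)=e^{f_n(y)}P_n(y,dz)$, for which
$Q_n^k(y,B)=\EE^{u_n}_y\{e^{S_kf_n};X_k\in B\}$.

\hd{Proposition 1.} {\it For every core $D$
\[
\liminf_{n\to\infty}\uG^{u_n}_x(f_n)\ge
\limsup_{k\to\infty}\frac1k\ln\liminf_{n\to\infty}Z^{u_n}_k(f_n,D).
\]}

\hd{Proof.} A constant added to all $f_n$ is added to both sides. So it suffices to show that the
left side is nonnegative when the right side is positive. Let $|f_n|\le r$ and let $N,b$ be as in
(\ref{core}). Choose $k\ge1$ with $\liminf_nZ^{u_n}_k(f_n,D)>M:=N(1+e^{rN})/b$. Put
\[
G_n=\{y\in D:d_{n,N}(y)\le e^{-rk}\},\qquad \phi_n(y)=1_D(y)Q_n^k(y,G_n)\in[0,e^{rk}].
\]
Then $\pi(D\setminus G_n)\to0$. By (\ref{fh}) and invariance of $\pi$, for large $n$
\[
\pi(\phi_n)\ge Z^{u_n}_k(f_n,D)-e^{rk}\big(\pi(D\setminus G_n)+\pi(d_{n,k})\big)\ge M.
\]
For such $n$ and $y\in G_n$, (\ref{fh}) and (\ref{core}) give
\[
\sum_{i=1}^NQ_n^{i+k}(y,G_n)\ge e^{-rN}\sum_{i=1}^NP_n^i\phi_n(y)
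\ge e^{-rN}\big(b\,\pi(\phi_n)-N\big)\ge N.
\]
Thus for each $y\in G_n$ there is $1\le t\le N+k$ with $Q_n^t(y,G_n)\ge1$. The numbers
$w_j=\inf_{y\in G_n}Q_n^j1(y)$ therefore satisfy $w_j\ge\min_{1\le t\le N+k}w_{j-t}$ for $j\ge N+k$.
By induction $w_j\ge e^{-r(N+k)}$ for all $j$.

Since $\pi(G_n)\to\pi(D)>0$, Lemma 1 shows that $\mu_n(G_n)>0$ for large $n$. Then
$Q_n^i(x,G_n)>0$ for some $i$, and $Q_n^{i+j}1(x)\ge Q_n^i(x,G_n)w_j$ yields
$\uG^{u_n}_x(f_n)\ge0$. \eop

The upper estimate is more delicate, because a trajectory may enter and leave a set of small measure
many times, and may do so through exceptional points.

\hd{Proposition 2.} {\it We have $\limsup_n\oG^{u_n}_x(f_n)\le\max\{\ell,\tau_x((f_n))\}$, where
\[
\ell=\sup_j\limsup_{k\to\infty}\frac1k\ln\limsup_{n\to\infty}Z^{u_n}_k(f_n,D_j).
\]}

\hd{Proof.} After adding a constant to all $f_n$, it suffices to show that the left side is at most
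$0$ when $\ell<0$ and $\tau_x((f_n))<0$. Let $|f_n|\le r$ and fix $z\in(0,1)$. We shall prove that
\begin{equation}\label{goal}
\sum_{k\ge0}z^kQ_n^k1(x)<\infty\qquad\mbox{for all large }n.
\end{equation}
This gives $\limsup_n\oG^{u_n}_x(f_n)\le\ln(1/z)$, and then we let $z\uparrow1$.

\step{Step 1. Constants and a first good set.} There are $\varepsilon>0$ and $\delta\in(0,1)$ such
that for all large $n$
\begin{equation}\label{T}
T^{u_n}_x(f_n,A,\delta)<-\varepsilon\qquad\mbox{whenever }\pi(A)\le\delta.
\end{equation}
Take $D=D_j$ with $\pi(D^c)\le\delta/8$, and $N,b$ from (\ref{core}). Since $\ell<0$, the numbers
$a_k=\limsup_nZ^{u_n}_k(f_n,D)$ are summable. Choose an integer $R$ such that
\begin{equation}\label{R}
2(N+1)\le\delta R,\qquad N\sum_{k\ge R}e^{-\varepsilon k}\le1.
\end{equation}
Then choose $M_1,M_2,M_3$ and an integer $L\ge1$, in this order, so that
\[
M_1>\frac{16}\delta\sum_{k\ge0}a_k,\qquad M_2=\frac{8e^{rN}}{b\delta},\qquad
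M_3=M_2+e^{rR},\qquad z^LM_1M_3\le\frac12 .
\]
None of these constants depends on $n$. Let
\[
G_0=\Big\{y\in D:\ \sum_{k<L}Q_n^k(y,D)\le M_1,\ \ Nd_{n,N}(y)\le b\delta/8\Big\}.
\]
For large $n$ each of the two conditions removes from $D$ a set of measure at most $\delta/16$, by
Markov's inequality. So $\pi(G_0^c)\le\delta/4$. By Lemma 1 there is $\eta'>0$ such that for large
$n$
\begin{equation}\label{ac}
\mu_n(B)\le\eta'\quad\Longrightarrow\quad\pi(B)\le\delta/2.
\end{equation}
From now on $n$ is fixed and so large that all of this holds. We write $Q$, $\EE_y$, $S_k$ for $Q_n$,
$\EE^{u_n}_y$, $S_kf_n$. By (\ref{ac}) we have $\mu_n(G_0)>0$, so $\rho:=Q^{j_0}(x,G_0)>0$ for some
$j_0$. By (\ref{fh}) and (\ref{core}),
\begin{equation}\label{acc}
\sum_{i=1}^NQ^i(y,B)\ge e^{-rN}\Big(\frac{b\delta}4-\frac{b\delta}8\Big)=\frac1{M_2}
\qquad\mbox{for }y\in G_0,\ B\subset D,\ \pi(B)\ge\frac\delta4.
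\end{equation}

\step{Step 2. Few points start long excursions of large weight.} For a set $A$ put
\[
g_A(y)=\sum_{k\ge R}\EE_y\{e^{S_k};\ X_1,\dots,X_{k-1}\in A,\ X_k\in G_0\}.
\]
We claim that
\begin{equation}\label{few}
\pi(A)\le\delta\quad\Longrightarrow\quad\pi\{y\in D:g_A(y)>M_2\}\le\delta/4.
\end{equation}
Suppose that $\pi(A)\le\delta$ and that $B=\{y\in D:g_A(y)>M_2\}$ has measure greater than
$\delta/4$. Treating indicators as multiplication operators, define
\[
H_{i,k}=Q^i\,1_B\,Q\,(1_AQ)^{k-1}1_{G_0},\qquad1\le i\le N,\quad k\ge R.
\]
By (\ref{acc}), $\sum_{i,k}H_{i,k}1=\sum_iQ^i(1_Bg_A)\ge1$ on $G_0$. For a word
$w=((i_1,k_1),\dots,(i_q,k_q))$ let $H_w=H_{i_1,k_1}\cdots H_{i_q,k_q}$ and $|w|=\sum_l(i_l+k_l)$.
Every measure $H_{i,k}(y,\cdot)$ is carried by $G_0$. Hence, summing over words with $q$ letters and
using (\ref{R}), we get
\[
\sum_wQ^{j_0}1_{G_0}H_w1(x)\ge\rho,\qquad \sum_we^{-\varepsilon|w|}\le1.
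\]
So for each $q$ there is a word with $q$ letters such that
$Q^{j_0}1_{G_0}H_w1(x)\ge\rho e^{-\varepsilon|w|}$. The left side is the integral of
$e^{S_{j_0+|w|}}$ over an event on which $X_i\notin A$ for at most $j_0+q(N+1)$ indices
$i<j_0+|w|$. For $q\ge j_0$ this number is at most $2q(N+1)\le\delta qR\le\delta|w|$. The event is
then contained in $\Omega_{j_0+|w|}(A,\delta)$. Letting $q\to\infty$ we obtain
$T^{u_n}_x(f_n,A,\delta)\ge-\varepsilon$. This contradicts (\ref{T}) and proves (\ref{few}).

\step{Step 3. Removing these points.} The removal of a point creates new excursions, so we iterate.
Let
\[
A_0=G_0^c,\qquad A_{i+1}=A_0\cup\{y\in D:g_{A_i}(y)>M_2\}.
\]
The sets $A_i$ increase, since $g_A$ increases with $A$. By (\ref{few}) and induction,
$\pi(A_i)\le\delta/2$ for every $i$. Put $A_*=\bigcup_iA_i$ and $G=A_*^c\subset G_0$. Then
$\pi(A_*)\le\delta/2$, and by monotone convergence $g_{A_*}\le M_2$ on $G$. Let
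$\sigma_l=\inf\{k\ge l:X_k\in G\}$. Separating the cases $\sigma_1<R$ and $\sigma_1\ge R$ we get
\begin{equation}\label{exc}
\EE_y\{e^{S_{\sigma_1}};\sigma_1<\infty\}\le e^{rR}+g_{A_*}(y)\le M_3\qquad\mbox{for all }y\in G.
\end{equation}

\step{Step 4. Trajectories ending in $G$.} Let $y\in G$. Decompose according to the last visit to $G$
before time $L$. By (\ref{exc}) and the definition of $G_0$,
\[
\EE_y\{z^{\sigma_L}e^{S_{\sigma_L}};\sigma_L<\infty\}\le z^L\sum_{j<L}Q^j(y,G)\,M_3
\le z^LM_1M_3\le\frac12 .
\]
By the strong Markov property at $\sigma_L$, the bounded functions
$W_t=\sum_{k\le t}z^kQ^k(\cdot,G)$ satisfy $\sup_GW_t\le M_1+\frac12\sup_GW_t$. Hence
$W=\lim_tW_t\le2M_1$ on $G$. Since $\{\sigma_0=k\}\subset\Omega_k(A_*,\delta)$, it follows from
(\ref{T}) that
\begin{equation}\label{W}
W(x)\le2M_1\sum_{k\ge0}\EE_x\{e^{S_k};\sigma_0=k\}<\infty.
\end{equation}

\step{Step 5. The last, unfinished excursion.} The constants in this step may depend on $n$. There
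are $\beta>0$ and $k_0$ such that
\begin{equation}\label{unif}
\EE_x\{e^{S_k};\Omega_k(A_*\cup B,\delta)\}\le e^{-\varepsilon k}
\qquad\mbox{whenever }k\ge k_0,\ \mu_n(B)\le\beta.
\end{equation}
Otherwise, for each $i\ge1$ the inequality would fail for some $k_i\ge i$ and some $B'_i$ with
$\mu_n(B'_i)\le2^{-i}\eta'$. By (\ref{ac}) the set $A_*\cup\bigcup_iB'_i$ would have measure $\pi$ at
most $\delta$, and it would violate (\ref{T}). Now let
\[
h_B(y)=\sum_{k\ge0}\EE_y\{e^{S_k};\ X_1,\dots,X_k\in A_*\cup B\}.
\]
By the Markov property,
\[
P_n^jh_B(x)\le e^{rj}\sum_{k\ge0}\EE_x\{e^{S_{j+k}};\ X_{j+1},\dots,X_{j+k}\in A_*\cup B\}.
\]
The event on the right lies in $\Omega_{j+k}(A_*\cup B,\delta)$ as soon as $j+1\le\delta(j+k)$. So
(\ref{unif}) gives finite constants $C_j$ with $P_n^jh_B(x)\le C_j$ for all $B$ such that
$\mu_n(B)\le\beta$. Choose $J\ge1$ with $2^{-J}\le\beta/2$ and put $M_4=2\beta^{-1}\max_{j<J}C_j$. By
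Markov's inequality,
\[
\mu_n(B)\le\beta\quad\Longrightarrow\quad\mu_n\{h_B>M_4\}\le\beta.
\]
As in Step 3, the sets $B_0=\emptyset$, $B_{i+1}=\{h_{B_i}>M_4\}$ increase to a set $B_*$ with
$\mu_n(B_*)\le\beta$, and $h_{B_*}\le M_4$ on $G'=(A_*\cup B_*)^c\subset G$. Decompose a trajectory
$X_0,\dots,X_k$ at its last visit to $G'$, if there is one. This gives
\[
\sum_{k\ge0}z^kQ^k1(x)\le h_{B_*}(x)+M_4\sum_{j\ge0}z^jQ^j(x,G')\le C_0+M_4W(x).
\]
By (\ref{W}) we have (\ref{goal}). \eop

The two propositions together answer Problem 1.

\hd{Theorem 1.} {\it Assume (TV) and (IR). Let $f_n,f$ be uniformly bounded and let $f_n\to f$ in
measure $\pi$; for instance $f_n=\alpha c^{u_n}$ and $f=\alpha c^u$ with any $\alpha$. Then for every
$x\in E$
\begin{equation}\label{main}
\Lambda(f)\le\liminf_{n\to\infty}\uG^{u_n}_x(f_n)\le\limsup_{n\to\infty}\oG^{u_n}_x(f_n)
=\max\{\Lambda(f),\tau_x((f_n))\}.
\end{equation}
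In particular, $\uG^{u_n}_x(f_n)$ and $\oG^{u_n}_x(f_n)$ both converge to $\Lambda(f)$ if and only if
$\tau_x((f_n))\le\Lambda(f)$.}

\hd{Proof.} Let $|f_n|,|f|\le r$. By (\ref{fh}) and invariance of $\pi$,
\begin{equation}\label{Z}
|Z^{u_n}_k(f_n,D)-Z^u_k(f,D)|\le ke^{rk}\big(\pi(d_n)+\pi(|f_n-f|)\big),
\end{equation}
which tends to $0$. Proposition 1, applied to every $D_j$, gives the first inequality. In
Proposition 2 we have $\ell=\Lambda(f)$, so the upper limit is at most the maximum. It is at least
$\Lambda(f)$ by the first inequality, and at least $\tau_x((f_n))$ because
$\oG^{u_n}_x(f_n)\ge T^{u_n}_x(f_n,A,\delta)$ for all $A$ and $\delta$. \eop

\section{Critical risk factor}

Comparing (\ref{tau}) and (\ref{kappa}) we see that
\begin{equation}\label{tk}
\tau_x((f_n))\le\sup_{n,y}f_n(y)-\kappa_x.
\end{equation}
The next lemma shows that indicators of small sets reach this level.

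\hd{Lemma 3.} {\it If $\kappa_x<\infty$, then for each $\eta\in(0,1)$ there is a set $B_\eta$ with
$\pi(B_\eta)\le\eta$ such that $\limsup_n\oG^{u_n}_x(s1_{B_\eta})\ge s-\kappa_x$ for all $s>0$.}

\hd{Proof.} Let $\delta_i=2^{-i}\eta$ for $i\ge1$. By (\ref{kappa}) there are $n_1<n_2<\dots$ and sets
$A_i$ with $\pi(A_i)\le\delta_i$ and $T^{u_{n_i}}_x(0,A_i,\delta_i)\ge-\kappa_x-\delta_i$. Put
$B_\eta=\bigcup_iA_i$. On $\Omega_k(A_i,\delta_i)$ we have $S_k1_{B_\eta}\ge(1-\delta_i)k$. Hence
$\oG^{u_{n_i}}_x(s1_{B_\eta})\ge s(1-\delta_i)-\kappa_x-\delta_i$. \eop

We turn to Problem 2.

\hd{Theorem 2.} {\it Assume (TV) and (IR), and let $x\in E$ and $0<s<\infty$.

(a) Let $s\le\kappa^0_x$. Then $\uG^u_x(f)=\oG^u_x(f)=\Lambda(f)$ whenever $\|f\|_{sp}\le s$, and
\begin{equation}\label{defect}
\limsup_{n\to\infty}\sup_{\|f\|_{sp}\le s}|\oG^{u_n}_x(f)-\oG^u_x(f)|
=\sup_{B\in{\cal E}}\limsup_{n\to\infty}\big(\oG^{u_n}_x(s1_B)-\oG^u_x(s1_B)\big)
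=(s-\kappa_x)^+.
\end{equation}
With $\uG$ in place of $\oG$, the first expression is at most $(s-\kappa_x)^+$. Thus for
$s\le\kappa_x$ both functionals converge uniformly in $f$, and for $s>\kappa_x$ convergence of $\oG$
fails for a single function $s1_B$.

(b) Let $s>\kappa^0_x$. Then there are sets $B$ of arbitrarily small measure $\pi$ with
$\oG^u_x(s1_B)\ge s-\kappa^0_x>0$. Thus $\oG^u_x$ is discontinuous at $0$ for convergence in measure
within $\{0\le f\le s\}$.}

\hd{Proof.} Part (b) is Lemma 3 for the constant sequence of controls. Let $s\le\kappa^0_x$. If
$\|f\|_{sp}\le s$, then $\sup f-\kappa^0_x\le\inf f\le\Lambda(f)$. So the first claim of (a) follows
from (\ref{tk}) and Theorem 1, both applied to constant sequences.

For the upper bounds it suffices to consider $0\le f\le s$. Take any sequence $0\le f_n\le s$ and any
subsequence of the indices. Pass to a further subsequence along which $Z^u_k(f_n,D_j)$ converges, to
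$z_{k,j}$ say, for all $k$ and $j$. This does not decrease $\kappa_x$. The estimate (\ref{Z}) with
$f=f_n$ shows that $Z^{u_n}_k(f_n,D_j)\to z_{k,j}$ as well. Put
\[
\ell=\sup_j\limsup_{k\to\infty}\frac1k\ln z_{k,j}.
\]
Since $1-2\pi(D_j^c)\le z_{k,j}\le e^{sk}$, we have $0\le\ell\le s$. Now apply Propositions 1 and 2
and (\ref{tk}) along the subsequence, twice. For the constant sequence of controls, as
$s-\kappa^0_x\le0\le\ell$, we get $\uG^u_x(f_n)=\oG^u_x(f_n)\to\ell$. For the controls $u_n$ we get
\[
\ell\le\liminf_n\uG^{u_n}_x(f_n)\le\limsup_n\oG^{u_n}_x(f_n)\le\max\{\ell,s-\kappa_x\}
\le\ell+(s-\kappa_x)^+.
\]
The sequence $(f_n)$ and the first subsequence were arbitrary. Hence the first expression in
(\ref{defect}) is at most $(s-\kappa_x)^+$, for $\oG$ and for $\uG$.

The second expression in (\ref{defect}) does not exceed the first, and it is nonnegative, as
$B=\emptyset$ shows. It remains to bound it from below when $\kappa_x<s$. Take $B_\eta$ from Lemma 3.
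As $\eta\to0$ we have $s1_{B_\eta}\to0$ in measure, and $\Lambda(0)=0$ by (\ref{jensen}). So
Theorem 1 for the constant sequence of controls gives $\oG^u_x(s1_{B_\eta})\to0$. By Lemma 3 the
second expression is at least $s-\kappa_x$. \eop

For the functionals of \cite{St} this reads as follows.

\hd{Corollary 1.} {\it Assume (TV) and (IR). If $0<|\alpha|\le\kappa^0_x$, then
\begin{equation}\label{cor}
\limsup_{n\to\infty}\sup_{B\in{\cal E}}|\lambda^{u_n,\alpha}_x(B)-\lambda^{u,\alpha}_x(B)|
\le\Big(1-\frac{\kappa_x}{|\alpha|}\Big)^+.
\end{equation}
Equality holds for $\alpha<0$. It also holds for $\alpha>0$ if the lower limits defining
$\lambda^{u_n,\alpha}_x(B)$ are limits. Furthermore, for any $\alpha\neq0$ we have
$I^\alpha_x(u_n)\to I^\alpha_x(u)$ provided that
\begin{equation}\label{cc}
\sup(\alpha c)-\alpha\pi(c^u)\le\min\{\kappa_x,\kappa^0_x\},
\end{equation}
and in particular when $|\alpha|\,\|c\|_{sp}\le\min\{\kappa_x,\kappa^0_x\}$.}

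\hd{Proof.} The claims about (\ref{cor}) follow from (\ref{lam}) and Theorem 2 with $s=|\alpha|$. For
the last claim use Theorem 1 for $(u_n,\alpha c^{u_n})$ and for the constant sequence
$(u,\alpha c^u)$. By (\ref{cc}), (\ref{tk}) and (\ref{jensen}), in both cases
$\tau_x\le\pi(\alpha c^u)\le\Lambda(\alpha c^u)$. Hence
$I^\alpha_x(u_n)\to\Lambda(\alpha c^u)=I^\alpha_x(u)$. \eop

\section{Critical risk factor under (UE), (ME) or a drift condition}

Although $\kappa_x$ is a long run quantity, it can be bounded from below using finitely many steps.

\hd{Proposition 3.} {\it Assume (IR). Suppose that there are $V:E\to[1,\infty)$, an integer $m\ge1$
and constants $C<\infty$, $\theta\in(0,1)$, $\delta_0>0$ such that for all large $n$, all $y\in E$ and
all $A$ with $\pi(A)\le\delta_0$
\[
P_n^mV(y)\le CV(y),\qquad \EE^{u_n}_y\{V(X_m);X_1,\dots,X_m\in A\}\le\theta V(y).
\]
Then $\kappa_x\ge m^{-1}\ln(1/\theta)$ for every $x\in E$.}

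\hd{Proof.} Let $\pi(A)\le\delta\le\delta_0$, $w\in(0,1)$ and $q=\lfloor(k-1)/m\rfloor$. Split
$X_1,\dots,X_{qm}$ into $q$ consecutive blocks of length $m$, and let $Y$ be the number of blocks not
contained in $A$. Conditioning block by block we get
$\EE^{u_n}_x\{w^YV(X_{qm})\}\le(\theta+wC)^qV(x)$. On $\Omega_k(A,\delta)$ we have $Y\le\delta k$.
Therefore
\[
T^{u_n}_x(0,A,\delta)\le\delta\ln(1/w)+m^{-1}\ln(\theta+wC).
\]
Let $n\to\infty$, then $\delta\to0$, and finally $w\to0$. \eop

\hd{Corollary 2.} {\it Assume (TV). Then for every $x\in E$:

(i) under (UE), condition (IR) holds and $\min\{\kappa_x,\kappa^0_x\}\ge\ln(1/\Delta)$;

(ii) under (ME), required only for the controls $u_n$ and $u$, condition (IR) holds and
$\kappa_x=\kappa^0_x=\infty$;

(iii) we have $\min\{\kappa_x,\kappa^0_x\}\ge\ln(1/\theta)$ if (IR) holds and there are
$V:E\to[1,\infty)$, $\theta\in(0,1)$, a set $F$ and a finite measure $\nu\ll\pi$ such that for all
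$a\in U$ and $B\in{\cal E}$
\[
P^aV(y)\le\theta V(y)\quad(y\notin F),\qquad \int_BV(z)P^a(y,dz)\le\nu(B)\quad(y\in F).
\]}

\hd{Proof.} Each of (UE) and (ME) makes $P$ uniformly ergodic \cite[Chapter 16]{MT}, which gives
(IR). We apply Proposition 3; the same arguments work for the constant sequence. In case (i),
integrating (UE) in $y'$ with respect to $\pi$, with $a'=u(y')$, gives $P_n(y,A)\le\Delta+\pi(A)$. So
we may take $V=1$, $m=1$ and any $\theta\in(\Delta,1)$. In case (ii) the same integration and
(\ref{fh}) give $P_n^m(y,A)\le K(\pi(A)+m\pi(d_n))$, so we may take $V=1$ and any $\theta\in(0,1)$.
In case (iii) take $m=1$, $C=\max\{1,\nu(E)\}$, and $\delta_0$ such that $\pi(A)\le\delta_0$ implies
$\nu(A)\le\theta$. \eop

Corollaries 1 and 2(ii) contain Theorem 3 of \cite{St}. Under (TV) and (UE) alone we obtain stability
for $|\alpha|\,\|c\|_{sp}\le\ln(1/\Delta)$. This includes the endpoint, at which by \cite{PS} the
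multiplicative Poisson equation need not have a bounded solution. The first example shows that the
range cannot be enlarged.

\hd{Example 1.} Let $E=\{1,2,\dots\}$, $U=\{0,1\}$, $0<\Delta<1$, and let $\pi$ be a probability
measure charging every point. Put
\[
P^0(y,B)=\pi(B),\qquad P^1(y,B)=\Delta1_B(y)+(1-\Delta)\pi(B),\qquad u\equiv0,\qquad u_n=1_{\{n\}}.
\]
Then (TV) and (UE) hold, and $\kappa^0_x=\infty$ by Corollary 2(ii) for the constant sequence. Since
$\pi\{n\}\to0$ and $\PP^{u_n}_x\{X_1=\dots=X_k=n\}\ge(1-\Delta)\pi\{n\}\Delta^{k-1}$, Corollary 2(i)
gives $\kappa_x=\ln(1/\Delta)$. For fixed $n$ the measures $P_n(y,\cdot)$ lie between two positive
multiples of $\pi$. So $u_n$ satisfies (ME) with a constant depending on $n$, and by Theorem 2(a),
applied to this one control, all limits in time exist. Therefore for every $\alpha\ne0$
\[
\limsup_{n\to\infty}\sup_B|\lambda^{u_n,\alpha}_x(B)-\lambda^{u,\alpha}_x(B)|
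=\Big(1-\frac{\ln(1/\Delta)}{|\alpha|}\Big)^+.
\]

\hd{Example 2.} Let $E=\{0,1,\dots\}$ and $U=[p,q]$ with $0<p<q<1/2$. Under $a\in U$ a queue moves
from $y$ to $y+1$ with probability $a$, and otherwise to $(y-1)^+$. Let $u\equiv p$, and let
$u_n(y)=p$ for $y<n$ and $u_n(y)=q$ for $y\ge n$. Then (TV) and (IR) hold, while (UE) and (ME) fail.
We claim that
\[
\kappa_x=-\ln\big(2\sqrt{q(1-q)}\big)<\kappa^0_x=-\ln\big(2\sqrt{p(1-p)}\big).
\]
Corollary 2(iii) with $F=\{0\}$, $V(y)=((1-q)/q)^{y/2}$ and $\theta=2\sqrt{q(1-q)}$ gives the lower
bound for $\kappa_x$. Under $u_n$, the paths of length $2k$ from $n$ to $n$ which stay in
$[n,\infty)$ have total probability $\frac1{k+1}\binom{2k}k(q(1-q))^k$. As $n$ is accessible from $x$
and $\pi[n,\infty)\to0$, this gives the upper bound. For $\kappa^0_x$ repeat the argument with
$U=\{p\}$. Thus the left side of (\ref{cor}) vanishes for $0<|\alpha|\le\kappa_x$, and equals
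$1-\kappa_x/|\alpha|>0$ for $-\kappa^0_x\le\alpha<-\kappa_x$.

\hd{Example 3.} Let $X_{i+1}=\Phi(X_i,a_i)+\xi_i$ in $\mathbb R^d$, with independent standard Gaussian
$\xi_i$. Suppose that $\Phi$ is Borel, continuous in $a$, and $|\Phi(y,a)|\le\rho|y|+C$ with
$0\le\rho<1$. Then (TV) holds whenever $u_n\to u$. The function $V(y)=e^{|y|}$ satisfies
$P^aV(y)\le C'e^{\rho|y|}$, a drift condition of the kind used in \cite{KM}. Balls are small sets, so
by \cite[Theorem 15.0.1]{MT} there is an invariant probability measure. It is equivalent to Lebesgue
measure, and (IR) holds. Corollary 2(iii) applies with any $\theta\in(0,1)$, a large ball $F$, and
$\nu(dz)$ a multiple of $e^{|z|-|z|^2/4}dz$. Hence $\kappa_x=\kappa^0_x=\infty$, and both conclusions
of Theorem 3 of \cite{St} hold for every $\alpha\ne0$. For $\Phi(y,a)=\rho y+a$ with $0<\rho<1$,
neither (UE) nor (ME) is satisfied.

\section{Risk sensitive asymptotics}

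It remains to consider Problem 3. As in \cite{St} we use Hoeffding's lemma \cite[Lemma 2.6]{Ma}: a
centred random variable $Y$ with values in an interval of length $N$ satisfies
$\EE e^{tY}\le e^{t^2N^2/8}$. We apply it to martingale increments, following Glynn and Ormoneit
\cite{GO}.

\hd{Theorem 3.} {\it Assume (TV) and (IR), and let $x\in E$.

(a) If $\kappa_x>0$, then for every sequence $0\ne\alpha_n\to0$, and for $\Gamma=\uG$ as well as
$\Gamma=\oG$,
\begin{equation}\label{van}
\sup_{0\le f\le1}\Big|\frac1{\alpha_n}\Gamma^{u_n}_x(\alpha_nf)-\pi(f)\Big|\to0.
\end{equation}
Moreover $\alpha_n^{-1}I^{\alpha_n}_x(u_n)\to\pi(c^u)$ and $J_x(u_n)\to\pi(c^u)$. If $\kappa^0_x>0$,
then $\pi(c^u)=J_x(u)$.

(b) If $\kappa_x=0$, then there are negative $\alpha_n\to0$ with
$\limsup_n\sup_B|\lambda^{u_n,\alpha_n}_x(B)-\pi(B)|=1$.

In particular, $\sup_B|\lambda^{u,\alpha}_x(B)-\pi(B)|\to0$ as $\alpha\to0$ if and only if
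$\kappa^0_x>0$.}

\hd{Proof.} (a) Fix a finite $s\in(0,\kappa_x]$. Choose integers $N_n\to\infty$ with
$\alpha_nN_n^2\to0$ and $N_n\pi(d_n)\to0$, and put
\[
r_n(y)=\sup_B\Big|\frac1{N_n}\sum_{j<N_n}P_n^j(y,B)-\pi(B)\Big|.
\]
For an irreducible kernel with an invariant probability measure, the Ces\`aro averages of
$P^j(y,\cdot)$ converge to $\pi$ in variation for $\pi$-almost all $y$ \cite[Theorem 13.3.4]{MT}.
Together with (\ref{fh}) this gives $\pi(r_n)\to0$. Since $0\le sr_n\le\kappa_x$, Theorem 1 and
(\ref{tk}) give $\oG^{u_n}_x(sr_n)\to0$.

For $0\le f\le1$ let $g=N_n^{-1}\sum_{j<N_n}\sum_{i<j}P_n^if$. Then $0\le g\le N_n$ and
$g-P_ng=f-N_n^{-1}\sum_{j<N_n}P_n^jf$, so that
\[
|f-\pi(f)-(g-P_ng)|\le r_n.
\]
Under $\PP^{u_n}_x$ the sum $S_k(g-P_ng)$ equals $g(X_0)-g(X_k)$ plus the martingale with increments
$g(X_{i+1})-P_ng(X_i)$. Hoeffding's lemma yields $\oG^{u_n}_x(t(g-P_ng))\le t^2N_n^2/8$ for all real
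$t$. Let $t=\pm\alpha_n$, with $n$ so large that $2|t|\le s$. By the Cauchy--Schwarz and Jensen
inequalities,
\[
\oG^{u_n}_x\big(t(f-\pi(f))\big)\le\frac12\oG^{u_n}_x\big(2t(g-P_ng)\big)+\frac12\oG^{u_n}_x(2|t|r_n)
\le|\alpha_n|\zeta_n,
\]
where $\zeta_n=|\alpha_n|N_n^2/4+s^{-1}\oG^{u_n}_x(sr_n)$ does not depend on $f$ and tends to $0$. For
any bounded $\phi$, Jensen's inequality gives
\[
-\oG^{u_n}_x(-\phi)\le\liminf_{k\to\infty}\frac1k\EE^{u_n}_x\{S_k\phi\}\le\uG^{u_n}_x(\phi)
\le\oG^{u_n}_x(\phi).
\]
Taking $\phi=t(f-\pi(f))$ we obtain (\ref{van}), and we see that the average reward of $f$ under
$u_n$ differs from $\pi(f)$ by at most $\zeta_n$. After an affine rescaling this applies to
$f=c^{u_n}$, and $\pi(c^{u_n})\to\pi(c^u)$. The last claim of (a) is the case of the constant
sequence.

(b) There are $n_1<n_2<\dots$ and sets $A_i$ with $\pi(A_i)\le1/i$ and
$T^{u_{n_i}}_x(0,A_i,1/i)\ge-1/i^2$. Then $\oG^{u_{n_i}}_x(1_{A_i}/i)\ge1/i-2/i^2$. Take negative
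$\alpha_n\to0$ with $\alpha_{n_i}=-1/i$. By (\ref{lam}),
$\lambda^{u_{n_i},\alpha_{n_i}}_x(A_i^c)\le2/i$, whereas $\pi(A_i^c)\ge1-1/i$. This proves (b). The
final statement follows from (a) and (b) for the constant sequence. \eop

\hd{Remark 1.} {\it By Corollary 2(i), assumption (ME) can be deleted from Theorem 6 of \cite{St}. It
can also be deleted from Theorem 5 there, which is uniform in the control, and for this the argument
of \cite{GO} is enough. Under (UE) let $\pi^v$ be the invariant measure of $P^v$. The function
$g=\sum_{i\ge0}((P^v)^i1_B-\pi^v(B))$ has span at most $1/(1-\Delta)$ and satisfies
$g-P^vg=1_B-\pi^v(B)$. Hence $|\lambda^{v,\alpha}_x(B)-\pi^v(B)|\le|\alpha|/(8(1-\Delta)^2)$.}

\section{CONCLUSIONS}

Under (TV) and (IR), the growth rates under the approximating controls can fail to converge to
$\Lambda(f)$ for only one reason: the contribution of trajectories which spend nearly all their time
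in sets rarely visited under the limit control. For $|\alpha|\le\kappa^0_x$ and rewards of span at
most one, the number $\kappa_x$ determines whether this can happen and how large the error can be.
We have not found the exact error for $|\alpha|>\kappa^0_x$ uniformly in the reward, although
Theorem 1 applies there to each reward separately. We have also not found an exact formula for $\uG$
when the limits in time do not exist.

\end{document}
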